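# A Cube-Root Law for Damping an Asynchronous Distributed Newton-Type Method on Convex and Nonconvex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the EDANNI method of Ren and Haupt, a master machine combines stale gradients from its workers with its own loss and a proximal term of weight $\rho$. The existing analysis requires $\rho$ to grow linearly with the delay. We determine, up to absolute constants, the weight needed when the workers arrive independently at random, once every $\tau$ iterations on average. For $m$ machines with $L$-smooth losses and a convex nonsmooth regularizer, it is $L\max\{\tau^{1/3},\tau/\sqrt m\}$ for nonconvex losses and $L\max\{\tau^{1/3},\tau/m\}$ for convex losses. For smooth convex problems with $\delta$-similar losses and $m\ge7\tau$, it is $\min\{\delta\tau^{1/2},(\delta^2L\tau)^{1/3}\}$. We also determine the order of the best worst-case linear rate attainable with a fixed $\rho$. The cube root persists however many workers there are. It comes from a resonance driven by the varying curvature of the master's loss, which we exhibit on a strongly convex problem in the plane.

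## I. Introduction

When data are spread over many machines, communication often costs more than computation. One remedy is to let the master use its own data as a preconditioner. Another is to let it proceed without waiting for every worker. The method EDANNI [1] does both. It addresses the problem
$$
\min_x\ \Phi(x):=\frac1m\sum_{j=1}^m L_j(x)+h(x)\tag{1}
$$
on a star network of $m\ge2$ machines. Here $L_j$ is the smooth loss of machine $j$, machine $1$ is the master, and $h$ is convex.

The method has one parameter, a proximal weight $\rho$ that damps each step. For general $h$, the analysis in [1] needs $\rho$ to exceed $2L$ times the maximum delay. A condition of this order is unavoidable for worst-case schedules. Indeed, if $L_1=h=0$ and all workers report together every $\tau$ iterations, the method is gradient descent with step $\tau/\rho$. The LASSO simulations in [1], however, draw arrivals at random and succeed with $\rho=0$. This suggests our question: *how much damping does the method need when arrivals are random?*

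### A. Main Results

Let each worker arrive with probability $1/\tau$ per iteration. For large $\tau$, the answer is as follows.

| Problem class | Order of the required $\rho$ | Convergence proved in |
|---|---|---|
| Nonconvex losses, convex $h$ | $L\max\{\tau^{1/3},\ \tau/\sqrt m\}$ | Theorem 1 |
| Convex losses, convex $h$ | $L\max\{\tau^{1/3},\ \tau/m\}$ | Theorem 2 |
| Convex $\delta$-similar losses, $h=0$, $m\ge7\tau$ | $\min\{\delta\tau^{1/2},\ (\delta^2L\tau)^{1/3}\}$ | Theorem 3 |

In each row, a large constant multiple of the stated value guarantees convergence. Below a small constant multiple, some strongly convex problem in the class diverges exponentially in mean square (Theorem 4).

For convex losses and $\mu$-strongly convex $\Phi$, the best fixed $\rho$ asymptotically needs
$$
\Theta\Big(\tau+\frac L\mu\max\{\tau^{1/3},\tau/m\}\Big)
$$
iterations per digit of accuracy in the worst case (Corollary 1). A weight of order $L\tau$ needs order $\tau L/\mu$.

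### B. Related Work

Preconditioning by a local loss goes back to DANE [2]; see [3] for sharper synchronous bounds. EDANNI is a Bregman form of the proximal incremental aggregated gradient method. The bounded-delay analyses of that method [4], [5] use steps that shrink at least in inverse proportion to the delay. Chraibi et al. [6] remove this dependence by changing the update, so that the base points are delayed along with the gradients.

Without the preconditioner, random aggregation is essentially the stochastic average gradient method (SAG). On smooth convex sums, SAG tolerates steps of order $1/L$ [7], [8], and proximal versions are studied in [9]. Our lower bound shows that this tolerance is lost under a nonquadratic preconditioner, even one close to a multiple of the identity. Other stochastic estimators have been analyzed with Bregman steps [10], with random delays [11], and under similarity [12]. These are different algorithms, and some are faster. Our lower bounds concern EDANNI only.

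The observation that geometric staleness acts as momentum is due to Mitliagkas et al. [13]. Momentum can produce cycles under aggressive tuning [14] and can resonate with periodic changes in the data [15]. Nonquadratic mirror maps can amplify perturbations of the initial point [16]. The resonance constructed here needs no external forcing. Our proofs use a gap function related to the forward–backward envelope [17], together with classical averaging and Chetaev's instability argument [18]. We know of no earlier occurrence of the cube-root threshold or its similarity-dependent form.

**Notation.** The norm is Euclidean, and $D_\psi(x,z)=\psi(x)-\psi(z)-\langle\nabla\psi(z),x-z\rangle$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Sums over $j$ without limits run over the workers $j=2,\dots,m$.

## II. Algorithm

Let $z_j^t$ be the iterate at the latest arrival of worker $j$, up to and including iteration $t$. Put $z_1^t=x^t$, and start from $z_j^0=x^0\in\operatorname{dom}h$. The update of [1] is
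$$
x^{t+1}=\arg\min_x\ L_1(x)+h(x)+\frac\rho2\|x-x^t\|^2+\Big\langle\frac1m\sum_{j=1}^m\nabla L_j(z_j^t)-\nabla L_1(x^t),\,x\Big\rangle.\tag{2}
$$

**Assumption 1 (Random arrivals).** At each iteration $t\ge1$, worker $j$ arrives with probability $p_j>0$, independently over workers and iterations. We set $\tau=1/\min_jp_j$. The arrivals are *uniform* if every $p_j$ equals $p=1/\tau$.

As in the update of [1], an arriving worker supplies its gradient at the current iterate. We impose no cap on the time between arrivals.

We suppress the iteration index and mark iteration $t+1$ by a superscript $+$. The symbols $\mathbb E_t$ and $\operatorname{Var}$ denote the mean and total variance given the arrivals up to iteration $t$. Those arrivals determine $x^+$. Define
$$
a=1-\tfrac1m,\quad f_j=\tfrac1mL_j,\quad f=\sum f_j,\quad g=h+\tfrac1mL_1,\quad y=\sum\nabla f_j(z_j),
$$
so that $\Phi=f+g$. Also define
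$$
d=x^+-x,\qquad e=a\big(\nabla L_1(x^+)-\nabla L_1(x)\big),\qquad u=\rho d+e.
$$
The optimality condition for (2) is
$$
-y-u\in\partial g(x^+),\tag{3}
$$
where $\partial g=\partial h+\nabla L_1/m$. Finally, let $r_j=\nabla f_j(x^+)-\nabla f_j(z_j)$ and $r=\sum r_j=\nabla f(x^+)-y$. Then
$$
\mathbb E_ty^+-y=s:=\sum p_jr_j,\qquad\operatorname{Var}(y^+)=\sum p_j(1-p_j)\|r_j\|^2.\tag{4}
$$

## III. Theoretical Analysis

A heuristic explains the exponent. With uniform arrivals, (4) gives $\mathbb E_ty^+=(1-p)y+p\nabla f(x^+)$. The iterates therefore resemble an oscillator with friction $1/\tau$ and frequency $\sqrt{L/(\rho\tau)}$. The master's metric $\rho I+\nabla^2L_1$ varies by a fraction $L/\rho$ along an orbit, and it may add that fraction of the energy per oscillation. Gain and friction balance when $\rho$ is of order $L\tau^{1/3}$.

**Assumption 2.** Each $\nabla L_j$ is $L$-Lipschitz, $h$ is proper, closed and convex, and $\Phi^*:=\inf\Phi>-\infty$.

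**Assumption 3.** Each $L_j$ is convex, and $\Phi$ has a minimizer $x^*$.

Write $\Delta^t=\Phi(x^t)-\Phi^*$. We begin with the nonconvex case.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, the arrivals are uniform, $\tau\ge2$, and*
$$
\rho\ge16L\max\{\tau^{1/3},\tau/\sqrt m\}.
$$
*Then*
$$
\sum_{t\ge1}\mathbb E\operatorname{dist}^2\big(0,\partial\Phi(x^t)\big)\le C\rho\,(1+L\tau/\rho)^3\Delta^0.
$$
*In particular, almost surely every limit point of the iterates is stationary.*

**Remark 1.** This gives an $O(1/T)$ rate for the squared stationarity measure. Here the gain over [1] lies in the admissible range of $\rho$. Faster rates appear in Theorems 2 and 3.

The proof needs a kinetic energy that remains meaningful when $h$ is nonsmooth. For $0<\lambda\le1$, define
$$
K(x,Y)=\lambda\max_\xi\Big\{g(x)-g(\xi)+\langle Y,x-\xi\rangle-\frac{\lambda\rho}2\|\xi-x\|^2\Big\}\ge0.
$$
If $\lambda\rho\ge L$, smoothness of $f$ gives
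$$
K\big(x^0,\nabla f(x^0)\big)\le\lambda\Delta^0.\tag{5}
$$

**Lemma 1.** *Suppose $g+\frac\sigma2\|\cdot\|^2$ is convex, where $0\le8\sigma\le\lambda\rho$. Let $Y$ and $Y^+$ be vectors determined at iterations $t$ and $t+1$. There is a vector $q$, determined at iteration $t$, such that*
$$
\begin{aligned}
\mathbb E_tK(x^+,Y^+)-K(x,Y)\le{}&-\frac{\lambda\rho}4\|q\|^2-\lambda\langle e+y-Y,q\rangle-\langle\mathbb E_tY^+-Y,d-q\rangle\\
&+3\sigma\|d\|^2+\frac1\rho\operatorname{Var}(Y^+).
\end{aligned}
$$

All lemmata are proved in the Appendix.

**Proof of Theorem 1.** Take
$$
\sigma=\frac Lm,\qquad\lambda=\max\Big\{\frac{16L}\rho,2p\Big\},\qquad\kappa=\frac p{\lambda-p},\qquad Y=(1+\kappa)y-\kappa\nabla f(x).
$$
Then $\kappa\le1$, $1/\kappa\le\lambda\tau$, and $\lambda\kappa=(1+\kappa)p$. With $\gamma=\nabla f(x^+)-\nabla f(x)$, we have
$$
y-Y=\kappa(r-\gamma),\qquad\mathbb E_tY^+-Y=\lambda\kappa r-\kappa\gamma,\qquad\operatorname{Var}(Y^+)\le2\lambda\kappa\sum\|r_j\|^2.
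$$
In Lemma 1, the terms containing $\langle r,q\rangle$ cancel. The two inner products sum to
$$
-\lambda\kappa\langle r,d\rangle+\kappa\langle\gamma,d\rangle-\langle\lambda e+\kappa(1-\lambda)\gamma,q\rangle.
$$
Using $\|e\|,\|\gamma\|\le L\|d\|$ and maximizing over $q$, we obtain
$$
\frac{\mathbb E_tK^+-K}{\lambda\kappa}\le-\langle r,d\rangle+\Big[\frac L\lambda+\frac{2\lambda\tau L^2}\rho+\frac{2L^2}{\lambda^2\rho}+\frac{3L\tau}m\Big]\|d\|^2+\frac2\rho\sum\|r_j\|^2.\tag{6}
$$
The second term in brackets is at most $32L^3\tau/\rho^2+4L^2/\rho$. The whole bracket is therefore at most
$$
\rho\Big(\frac1{16}+\frac3{128}+\frac1{128}+\frac3{16}\Big)=\frac{9\rho}{32}.
$$
Smoothness of $f$, weak convexity of $g$, and (3) give
$$
\Phi(x^+)-\Phi(x)\le\langle r,d\rangle-(\rho-2L)\|d\|^2\le\langle r,d\rangle-\tfrac78\rho\|d\|^2.\tag{7}
$$

Next, $r_j^t$ equals $\nabla f_j(x^{t+1})-\nabla f_j(x^t)$, plus $r_j^{t-1}$ if worker $j$ does not arrive at iteration $t$. That event is independent of $r_j^{t-1}$. With $r_j^{-1}=0$, it follows that
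$$
(\mathbb E\|r_j^t\|^2)^{1/2}\le\sqrt{1-p}\,(\mathbb E\|r_j^{t-1}\|^2)^{1/2}+\frac Lm(\mathbb E\|d^t\|^2)^{1/2}.
$$
Take $\ell_2$ norms over $t<T$ and use $1-\sqrt{1-p}\ge p/2$. This yields
$$
\sum_{t<T}\sum_j\mathbb E\|r_j^t\|^2\le\frac{4L^2\tau^2}m\sum_{t<T}\mathbb E\|d^t\|^2.\tag{8}
$$
Add (6) and (7), and sum over $t$. Since $8L^2\tau^2/(m\rho)\le\rho/32$, inequalities (5) and (8) give
$$
\frac\rho2\sum_t\mathbb E\|d^t\|^2\le(1+\lambda\tau)\Delta^0\le(3+16L\tau/\rho)\Delta^0.
$$
Finally, $r-u\in\partial\Phi(x^+)$, $\|u\|\le2\rho\|d\|$, and $\|r\|^2\le m\sum\|r_j\|^2$. A second use of (8) proves the stated bound. The stationarity measure therefore tends to zero almost surely, and the last claim follows because $\partial h$ has a closed graph. ∎

For convex losses, less damping suffices and the arrival probabilities may differ.

**Theorem 2.** *Suppose Assumptions 1–3 hold and*
$$
\rho\ge16L\max\{\tau^{1/3},\tau/m\}.
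$$
*With $U_0=\rho\|x^0-x^*\|^2+2\tau(1+64L\tau/\rho)\Delta^0$, we have*
$$
\sum_{t\ge1}\mathbb E\Delta^t\le U_0.\tag{9}
$$
*If $\Phi$ is $\mu$-strongly convex, then also*
$$
\mathbb E\Delta^t\le U_0\exp\Big(-\frac{ct}{\tau+\rho/\mu}\Big).\tag{10}
$$

Set $\varphi=aL_1+\frac\rho2\|\cdot\|^2$, $B_j=D_{f_j}(x,z_j)$, and $\tilde B_j=D_{f_j}(x^+,z_j)$. A tilde always denotes a value after the master's step and before the next arrivals. We have
$$
\tilde B_j-B_j=\langle r_j,d\rangle-D_{f_j}(x,x^+),\qquad\mathbb E_tB_j^+=(1-p_j)\tilde B_j,\qquad\|r_j\|^2\le\frac{2L}m\tilde B_j.\tag{11}
$$
The last relation is the standard inequality for smooth convex functions.

**Lemma 2.** *Let Assumptions 1–3 hold. Suppose $V$ and $G\ge0$ are determined at iteration $t$ and satisfy*
$$
V\ge\Delta,\qquad\mathbb E_tV^+\le V-G,\qquad\sum\tilde B_j\le\tau G.
$$
*Then (9) holds for any $U_0\ge D_\varphi(x^*,x^0)+2\tau V^0$. Put $\Gamma=\Delta^++\tau G$. If also $\mathbb E_tV^+\le C\Gamma$ and $D_\varphi(x^*,x^+)\le C(\rho/\mu)\Gamma$, then (10) holds.*

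**Proof of Theorem 2.** Put $P=\sum p_j^2\tilde B_j$. By (4) and (11),
$$
\|s\|^2\le2LP,\qquad\operatorname{Var}(y^+)\le2L\tau P/m\le\rho P/8.\tag{12}
$$
Apply Lemma 1 with $\sigma=0$, $Y=y$, and $\lambda=16L/\rho$. Maximizing over $q$ gives
$$
\mathbb E_tK^+-K\le-\langle s,d\rangle+\frac{\|s-\lambda e\|^2}{16L}+\frac P8\le-\langle s,d\rangle+\frac{3P}8+\frac{32L^3}{\rho^2}\|d\|^2.
$$
By (11), the energy $\mathcal E=K+\sum p_jB_j$ therefore satisfies
$$
\mathbb E_t\mathcal E^+\le\mathcal E-\frac P2+\frac\rho{128\tau}\|d\|^2.\tag{13}
$$
This is the step that requires the cube root.

The function $\hat\Phi(\xi)=\Phi(\xi)-\sum D_{f_j}(\xi,z_j)$ equals $g(\xi)+\langle y,\xi\rangle$ plus a constant. By (3), $\hat\Phi(x^+)-\hat\Phi(x)\le-\langle u,d\rangle\le-\rho\|d\|^2$. Hence $\Psi=\Delta-\sum B_j$ satisfies
$$
\mathbb E_t\Psi^+\le\Psi-\rho\|d\|^2+\sum p_j\tilde B_j\le\Psi-\rho\|d\|^2+\tau P.
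$$
Together with (13) and $\tau p_j\ge1$, this verifies the first three hypotheses of Lemma 2 for
$$
V=\Psi+4\tau\mathcal E,\qquad G=\tfrac\rho2\|d\|^2+\tau P.
$$
Inequality (5) gives the stated $U_0$.

For the linear rate, insert the subgradient (3) into the definition of $K$. This gives $K^+\le\|u-(y^+-y)\|^2/(2\rho)$, so $\mathbb E_tK^+\le CG$ by (12). Since $\sum p_j\tilde B_j\le G$, we get $\mathbb E_tV^+\le C\Gamma$. Strong convexity gives $D_\varphi(x^*,x^+)\le\rho\|x^+-x^*\|^2\le2\rho\Delta^+/\mu$, and Lemma 2 applies. ∎

### A. Similar Local Losses

The master's loss is most useful when it resembles the other losses.

**Assumption 4.** Each $\nabla L_j-\nabla L_1$ is $\delta$-Lipschitz, where $0\le\delta\le L$.

**Theorem 3.** *Suppose Assumptions 1–4 hold, $h=0$, the arrivals are uniform, and $2\le\tau\le m/7$. Let $\rho>0$ satisfy*
$$
\rho\ge70\min\{\delta\tau^{1/2},(\delta^2L\tau)^{1/3}\}.
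$$
*Then (9) holds, and so does (10) when $\Phi$ is $\mu$-strongly convex, with*
$$
U_0=(\rho+L)\|x^0-x^*\|^2+2\tau\Delta^0+33\tau^2\|\nabla\Phi(x^0)\|^2/\rho.
$$

**Remark 2.** With identical losses, every $\rho>0$ is admissible. With $\tau=m/7$, the method needs $O(m+\sqrt m\,\delta/\mu)$ expected messages per digit. This is the order achieved by the unaccelerated method of [12], which assumes only average similarity but periodically contacts every machine.

Since $\rho$ may now be far below $L$, we use a different energy. Define
$$
S=(m-1)\sum\|\nabla f_j(x)-\nabla f_j(z_j)\|^2,\qquad N=\rho\sum B_j+\tfrac14\big(\|\nabla f(x)-y\|^2+S\big),
$$
$$
\Psi=\rho\Delta+\tfrac a2\|\nabla\Phi(x)\|^2-N,\qquad\mathcal E=\tfrac12\big\|y+\tfrac1m\nabla L_1(x)\big\|^2+pN.
$$

**Lemma 3.** *Under the hypotheses of Theorem 3,*
$$
\begin{aligned}
\mathbb E_t\Psi^+&\le\Psi-\|u\|^2+2p\tilde N+\delta\|d\|\big(\|u\|+2\tilde S^{1/2}\big)+\tfrac12\delta^2\|d\|^2,\\
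\mathbb E_t\mathcal E^+&\le\mathcal E-\tfrac18p^2\tilde N+p\delta\|d\|\tilde S^{1/2}.
\end{aligned}
$$

**Proof of Theorem 3.** The hypothesis implies $\rho\ge70\delta$ and $\rho^2(\rho+L)\ge70^2\delta^2L\tau$. Convexity gives $\|d\|\le\|u\|/\rho$, and (11) gives $\tilde N\ge(\rho+L)\tilde S/(4L)$. Therefore
$$
34\delta\|d\|\tilde S^{1/2}\le\|u\|(p\tilde N)^{1/2}\le\tfrac14\|u\|^2+p\tilde N,\qquad\delta\|d\|\|u\|+\tfrac12\delta^2\|d\|^2\le\tfrac14\|u\|^2.
$$
By Lemma 3, the first three hypotheses of Lemma 2 hold for
$$
V=(\Psi+32\tau\mathcal E)/\rho,\qquad G=\big(\tfrac12\|u\|^2+p\tilde N\big)/\rho.
$$
Since $N^0=0$, the stated $U_0$ is admissible.

For the linear rate, (3) gives $\nabla\Phi(x^+)=r-u$ and $y^++\nabla L_1(x^+)/m=(y^+-y)-u$. Moreover,
$$
\|r\|^2\le\tilde S\le4\tilde N,\qquad N^+\le2\tilde N,\qquad\mathbb E_t\|y^+-y\|^2\le2p^2\tilde S.
$$
Hence $\|\nabla\Phi(x^+)\|^2\le8\rho\tau G$ and $\mathbb E_tV^+\le C\Gamma$. Similarity and strong convexity give
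$$
D_\varphi(x^*,x^+)\le D_\Phi(x^*,x^+)+\frac{\rho+\delta}2\|x^+-x^*\|^2\le\frac{\|\nabla\Phi(x^+)\|^2+2\rho\Delta^+}\mu\le\frac{C\rho}\mu\Gamma.
$$
Lemma 2 completes the proof. ∎

## IV. Divergent Examples

Throughout this section the arrivals are uniform and $h=0$. We call a problem *divergent* if $\Phi$ is strongly convex and, for some $x^0$ with the initialization of Section II,
$$
\limsup_{t\to\infty}\big(\mathbb E\|x^t-x^*\|^2\big)^{1/t}>1.
$$

**Theorem 4.** *There are absolute constants $c,\tau_0>0$ with the following property. For all $\tau\ge\tau_0$, $m\ge2$, and $\rho>0$, a divergent problem of dimension at most two exists:*

1. *under Assumption 2, if $\rho\le cL\max\{\tau^{1/3},\tau/\sqrt m\}$;*
2. *under Assumptions 2 and 3, if $\rho\le cL\max\{\tau^{1/3},\tau/m\}$;*
3. *under Assumptions 2–4, if $m\ge\tau$ and $\rho\le c\min\{\delta\tau^{1/2},(\delta^2L\tau)^{1/3}\}$.*

Two mechanisms are involved. In the first, piecewise quadratic losses couple two oscillations whose frequencies have ratio $1:2$, and each oscillation amplifies the other.

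**Lemma 4 (Resonance).** *Let $0<\delta\le L$, $\bar\rho=\max\{\rho,\delta/2\}$, and $\alpha=\frac1{100}\min\{1,L/\bar\rho\}$. There are absolute constants $c_*,\tau_0>0$ such that, if $\tau\ge\tau_0$ and*
$$
\frac{1+\alpha\tau/m}{\sqrt{\alpha\tau}}\le c_*\frac\delta{\bar\rho},\tag{14}
$$
*then some problem on $\mathbb R^2$ satisfying Assumptions 2–4 is divergent. Its losses are all $c\min\{\bar\rho,L\}$-strongly convex.*

The proof treats arrival noise only as an error term. It applies equally when $y^+$ is replaced by its conditional mean, so this divergence does not depend on rare arrival patterns. The second mechanism is the arrival noise itself.

**Lemma 5 (Noise).** *For suitable absolute $c,\tau_0>0$ and all $\tau\ge\tau_0$, a divergent scalar quadratic problem satisfying Assumption 2 exists in each of these cases:*

- *(a) $m\le\tau^{2/3}$ and $\rho\le cL\tau/m$. Here one may take $L_1=0$ and $L_j=Lx^2/2$ for $j\ge2$.*
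- *(b) $m\ge3$ and $\rho\le cL\tau/\sqrt m$.*

**Proof of Theorem 4.** In case 3 we have $\alpha\tau/m\le1$. Condition (14) then holds once $\bar\rho/(\delta\sqrt\tau)$ and $\bar\rho^3/(\delta^2L\tau)$ are small. They are small by hypothesis if $\bar\rho=\rho$, and for large $\tau_0$ if $\bar\rho=\delta/2$.

In case 2, use Lemma 5(a) if $m\le\tau^{2/3}$. Otherwise take $\delta=L$ and put $k=\bar\rho/L$, which lies in $[1/2,c\tau^{1/3}]$ for large $\tau_0$. Since $\alpha$ is comparable to $1/k$, condition (14) asks that $k^{3/2}\tau^{-1/2}+(k\tau)^{1/2}/m$ be small. This quantity is at most $c^{3/2}+c^{1/2}$.

Case 1 follows from case 2, after reducing $c$, when $m=2$ or $\tau/\sqrt m\le\tau^{1/3}$. Otherwise it is Lemma 5(b). ∎

**Corollary 1.** *Let $\tau\ge\tau_0$ and $0<\mu\le cL$. For every $\rho>0$, there are a $\mu$-strongly convex problem satisfying Assumptions 2 and 3 and an initial point such that*
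$$
\limsup_{t\to\infty}\big(\mathbb E\|x^t-x^*\|^2\big)^{1/t}\ge1-\frac C{\tau+(L/\mu)\max\{\tau^{1/3},\tau/m\}}.
$$
*Thus the rate of Theorem 2 at its smallest admissible $\rho$ is optimal in order among fixed weights.*

**Proof.** Below the threshold in case 2, use the divergent examples, whose objectives are $cL$-strongly convex. Above it, take $L_1=0$, $L_j=\mu x^2/(2a)$ for $j\ge2$, and $x^0=1$. Put $\alpha=\mu/\rho$. The mean of $(x,y/\rho)$ evolves by the matrix
$$
\begin{pmatrix}1&-1\\p\alpha&1-p-p\alpha\end{pmatrix}.
$$
It starts from $(1,\alpha)$, which is not an eigenvector, and $y/\rho=x-x^+$. Hence $\limsup|\mathbb Ex^t|^{1/t}$ equals the spectral radius.

The determinant is $1-p$, so this radius is at least $1-p$. The eigenvalues are $1-w$, where $w^2-p(1+\alpha)w+p\alpha=0$. If $4\alpha\le p$, these roots are real and the smaller is at most $2\alpha$. The radius is therefore always at least $1-\min\{p,4\mu/\rho\}$, which proves the claim. ∎

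## V. Conclusion

Random arrivals reduce the damping that EDANNI needs from linear order in the delay to cube-root order, provided there are enough workers. Adding further workers cannot remove the cube root, although similarity of the losses reduces it. The thresholds are sharp up to absolute constants, which we have not optimized. They do not cover gradients that age further in transit, and the similarity-dependent threshold remains undetermined when $h\ne0$ or $m\ll\tau$.

## Appendix: Proofs of Lemmata

### A. Proof of Lemma 1

Put $b=\lambda\rho$ and $\bar Y=\mathbb E_tY^+$. The maximand defining $K$ is $(b-\sigma)$-strongly concave. The gradient of $K(x^+,\cdot)$ is therefore Lipschitz with constant $\lambda/(b-\sigma)\le2/\rho$, and
$$
\mathbb E_tK(x^+,Y^+)\le K(x^+,\bar Y)+\operatorname{Var}(Y^+)/\rho.
$$
Let $\xi=x^++w$ attain the maximum in $K(x^+,\bar Y)$. Set $q=d-\lambda w$, $\psi=g+\langle Y,\cdot\rangle$, and $\hat u=u+y-Y$.

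Bound $K(x,Y)$ from below using the point $\xi'=(1-\lambda)\xi+\lambda x^+$. It satisfies $\xi'-x=w+q$ and
$$
\psi(\xi')\le(1-\lambda)\psi(\xi)+\lambda\psi(x^+)+\tfrac{\sigma\lambda}2\|w\|^2.
$$
Consequently,
$$
\begin{aligned}
\frac{K(x^+,\bar Y)-K(x,Y)}\lambda\le{}&\psi(x^+)-\psi(x)+\lambda\big(\psi(x^+)-\psi(\xi)\big)+\tfrac{\sigma\lambda}2\|w\|^2\\
&+b\langle w,q\rangle+\tfrac b2\|q\|^2-\langle\bar Y-Y,w\rangle.
\end{aligned}
$$
By (3), $-\hat u\in\partial\psi(x^+)$. Hence
$$
\psi(x^+)-\psi(x)\le-\langle\hat u,d\rangle+\tfrac\sigma2\|d\|^2,\qquad\psi(x^+)-\psi(\xi)\le\langle\hat u,w\rangle+\tfrac\sigma2\|w\|^2.
$$
Substitute these bounds, use $\hat u-bw=\rho q+e+y-Y$, and multiply by $\lambda$:
$$
\begin{aligned}
K(x^+,\bar Y)-K(x,Y)\le{}&-b(1-\tfrac\lambda2)\|q\|^2-\lambda\langle e+y-Y,q\rangle-\langle\bar Y-Y,d-q\rangle\\
&+\sigma\|d-q\|^2+\tfrac{\sigma\lambda}2\|d\|^2.
\end{aligned}
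$$
The last two terms total at most $3\sigma\|d\|^2+\frac b4\|q\|^2$. Since $\lambda\le1$, the lemma follows. ∎

### B. Proof of Lemma 2

We have $u=\nabla\varphi(x^+)-\nabla\varphi(x)$. Also, $-u$ is a subgradient at $x^+$ of the convex function $\hat\Phi=\Phi-\sum D_{f_j}(\cdot,z_j)\le\Phi$. The three-point identity gives
$$
D_\varphi(x^*,x^+)-D_\varphi(x^*,x)\le\langle u,x^+-x^*\rangle\le\hat\Phi(x^*)-\hat\Phi(x^+)\le-\Delta^++\sum\tilde B_j.
$$
Thus $U=D_\varphi(x^*,x)+2\tau V$ satisfies $U\ge\Delta$ and $\mathbb E_tU^+\le U-\Gamma$. Summation gives (9).

The additional hypotheses give $\mathbb E_tU^+\le C(\tau+\rho/\mu)\Gamma$. Hence $\big(1+c/(\tau+\rho/\mu)\big)\mathbb E_tU^+\le U$, which yields (10). ∎

### C. Proof of Lemma 3

Let $\gamma_j=\nabla L_j(x^+)-\nabla L_j(x)$, and let $\bar\gamma$ be the mean over all $m$ machines. Then $e=a\gamma_1$, $\|\gamma_j-\gamma_1\|\le\delta\|d\|$, and $\|r\|\le\sum\|r_j\|\le\tilde S^{1/2}$. Put
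$$
Q=\rho D_f(x,x^+)+\frac a{2m}\sum\|\gamma_j\|^2.
$$

*The master's step.* Expanding squares gives
$$
\begin{aligned}
\|r\|^2-\|\nabla f(x)-y\|^2&=\tfrac2m\sum\langle r,\gamma_j\rangle-\big\|\tfrac1m\sum\gamma_j\big\|^2,\\
\tilde S-S&=2a\sum\langle r_j,\gamma_j\rangle-\tfrac am\sum\|\gamma_j\|^2.
\end{aligned}
$$
In each line, the first term on the right is within $2\delta\|d\|\tilde S^{1/2}$ of $2\langle r,e\rangle$. The subtracted term lies between $0$ and $\frac am\sum\|\gamma_j\|^2$. With (11), this gives
$$
-Q-\delta\|d\|\tilde S^{1/2}\le\tilde N-N-\langle r,u\rangle\le\delta\|d\|\tilde S^{1/2}.\tag{15}
$$
The quantity $\rho\Delta+\frac a2\|\nabla\Phi(x)\|^2$ changes by
$$
\langle r-u,\rho d+a\bar\gamma\rangle-\rho D_\Phi(x,x^+)-\tfrac a2\|\bar\gamma\|^2.
$$
We have $D_\Phi\ge D_f$ and $\frac1m\sum_{j=1}^m\|\gamma_j\|^2\le\|\bar\gamma\|^2+\delta^2\|d\|^2$. The change is therefore at most
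$$
\langle r-u,u\rangle+\delta\|d\|\big(\|u\|+\tilde S^{1/2}\big)-Q+\tfrac12\delta^2\|d\|^2.\tag{16}
$$

*The arrivals.* Write $v=\operatorname{Var}(y^+)$. Since $m-1\ge6\tau$,
$$
v=\frac{p(1-p)\tilde S}{m-1}\le\frac{p^2(1-p)\tilde S}6.
$$
Direct computation gives
$$
\mathbb E_tN^+=\tilde N-p\rho\sum\tilde B_j-\tfrac14\big[(2p-p^2)\|r\|^2+p\tilde S-v\big]\ge(1-2p)\tilde N.\tag{17}
$$
Combining (15)–(17) proves the first assertion.

For the second, $y+\nabla L_1(x)/m=-u-\gamma_1/m$ has norm at least $\|u\|$, because $\langle u,\gamma_1\rangle\ge0$. At the next iteration, the mean square of this vector is $\|u-pr\|^2+v$. By (15) and (17),
$$
\mathbb E_t\mathcal E^+-\mathcal E\le p\delta\|d\|\tilde S^{1/2}-p^2\rho\sum\tilde B_j-\frac{p^2}4\big(\tilde S-p\|r\|^2\big)+\frac34v.
$$
The last two terms total at most $-p^2(1-p)\tilde S/8\le-p^2\tilde S/16$. Since $\tilde N\le\rho\sum\tilde B_j+\tilde S/2$, the assertion follows. ∎

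### D. Proof of Lemma 4

*Step 1: An expanding averaged field.* For $0<\varepsilon\le1$, define on $\mathbb R^2$
$$
\chi(\xi)=\frac{(\xi_1+\varepsilon\xi_2)|\xi_1+\varepsilon\xi_2|-(\xi_1-\varepsilon\xi_2)|\xi_1-\varepsilon\xi_2|}{4\varepsilon}.
$$
Its gradient is Lipschitz, positively homogeneous, and bounded by $2\|\xi\|$. Also, $\chi(\xi)=|\xi_1|\xi_2$ wherever $|\xi_1|\ge\varepsilon|\xi_2|$.

Set $\gamma_1=-3/8$ and $\gamma_2=3/2$. For $Z\in\mathbb C^2$ and $k=1,2$, let
$$
F_k(Z)=-\frac{\gamma_k}k\int_0^{2\pi}e^{-iks}\,\partial_k\chi\big(\operatorname{Im}(e^{is}Z_1),\operatorname{Im}(e^{2is}Z_2)\big)\,ds.
$$
Write $Z_k=R_ke^{i\phi_k}$ and $\phi=\phi_2-2\phi_1$, and define
$$
W(Z)=R_1R_2\cos\phi-\tfrac14\|Z\|^2.
$$
First replace $\chi$ by $|\xi_1|\xi_2$. The integrals $\int_0^{2\pi}|\sin s|\cos2s\,ds=-4/3$ and $\int_0^{2\pi}2|\sin s|\cos^2s\,ds=8/3$ give
$$
F_1=R_2e^{i\phi_1}\big(\cos\phi+\tfrac i2\sin\phi\big),\qquad F_2=R_1e^{2i\phi_1}.
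$$
Along this field,
$$
\dot R_1=R_2\cos\phi,\qquad\dot R_2=R_1\cos\phi,\qquad\dot\phi=-\Big(\frac{R_1}{R_2}+\frac{R_2}{R_1}\Big)\sin\phi.
$$
Hence $\dot W=\|Z\|^2-R_1R_2\cos\phi\ge\|Z\|^2/2$.

If $\|Z\|=1$ and $W(Z)\ge0$, then $R_1,R_2\ge1/4$. For such $Z$, restoring $\chi$ changes the bounded integrands only on a set of length $O(\varepsilon)$. We can therefore fix an absolute $\varepsilon$ so that, identifying $\mathbb C^2$ with $\mathbb R^4$,
$$
\langle\nabla W(Z),F(Z)\rangle\ge\tfrac13\qquad\text{whenever }\|Z\|=1,\ W(Z)\ge0.\tag{18}
$$
For these $Z$ and every $Z'$, we also have
$$
W(Z')\ge W(Z)+\langle\nabla W(Z),Z'-Z\rangle-C\|Z'-Z\|^2.\tag{19}
$$
Indeed, $W$ has bounded second derivatives within distance $1/8$ of $Z$, and $|W(Z')|\le\|Z'\|^2$ everywhere.

*Step 2: The losses.* Let $c_0$ be a small absolute constant, to be chosen in Steps 4 and 5. Implied constants below do not depend on it. Set
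$$
n=\big\lceil2\pi\sqrt{\tau/\alpha}\,\big\rceil,\qquad\omega=2\pi/n,\qquad\nu=c_0\delta/\bar\rho\le2c_0,\qquad\eta=n(p+\alpha/m).
$$
Then $\alpha/4\le\tau\omega^2\le\alpha$. By (14), we may choose $c_*$ and $\tau_0$ in terms of $c_0$ so that
$$
\eta\le c_0\nu,\qquad1/n\le c_0.\tag{20}
$$
Put $\alpha_k=2\tau(1-\cos k\omega)\le4\alpha$. Let $A$ and $M$ be the diagonal matrices with entries
$$
A_k=\frac{\bar\rho\alpha_k}{a-\alpha_k},\qquad M_k=\bar\rho+A_k.
$$
Thus $aA_k=\alpha_kM_k$, and $c\min\{\bar\rho,L\}\le A_k\le\frac1{10}\min\{\bar\rho,L\}$. Choose $b_1,b_2$ to solve
$$
(ab_2-\alpha_kb_1)M_k/\bar\rho=\tau\omega^2\gamma_k,\qquad k=1,2.
$$
Since $\alpha_2-\alpha_1$ is comparable to $\tau\omega^2$, both are $O(1)$. With $X(x)=\chi(Mx)/\bar\rho^2$, define
$$
\begin{aligned}
L_1(x)&=\tfrac12\langle x,Ax\rangle+\tfrac12(\bar\rho-\rho)\|x\|^2+c_0\delta b_1X(x),\\
L_j(x)&=\tfrac12\langle x,Ax\rangle+c_0\delta b_2X(x),\qquad j\ge2.
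\end{aligned}
$$
The gradient of $X$ is $O(1)$-Lipschitz, and $0\le\bar\rho-\rho\le\delta/2\le\min\{\bar\rho,L\}$. For small $c_0$, the losses therefore have the claimed smoothness, similarity, and strong convexity. The minimizer is $x^*=0$.

*Step 3: Oscillator coordinates.* The map $\theta(x)=\rho x+\nabla L_1(x)$ is a bijection, and $\theta(x)=Mx+O(\nu\|Mx\|)$. Every $\nabla L_j(x)$ is $O(\alpha\|\theta(x)\|)$. The choice of $b_1,b_2$ gives the exact identity
$$
a\,\partial_kL_2(x)=\alpha_k\theta_k(x)+\nu\tau\omega^2\gamma_k\,\partial_k\chi(Mx).\tag{21}
$$
The iteration becomes
$$
\begin{aligned}
\theta^+&=\theta-y-\nabla L_1(x)/m,\\
\mathbb E_ty_k^+&=(1-p)y_k+2(1-\cos k\omega)\theta_k^++\nu\omega^2\gamma_k\,\partial_k\chi(Mx^+).
\end{aligned}
$$
Introduce
$$
Z_k=\frac{(1-\cos k\omega)\theta_k-y_k}{\sin k\omega}+i\theta_k,\qquad H=\frac1{m-1}\sum\|\theta(z_j)\|^2.
$$
The norm $\|Z\|$ is comparable to $\|\theta\|+\|y\|/\omega$. If the terms $\nabla L_1/m$ and $py$ and the term containing $\chi$ are deleted, the displayed recursion is exactly $Z_k\mapsto e^{ik\omega}Z_k$. Restore them and use $Mx^+=\theta+O((\nu+\omega+\alpha/m)\|Z\|)$. By (20),
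$$
Z_k^+=e^{ik\omega}Z_k-\frac{\nu\omega\gamma_k}k\,\partial_k\chi(\operatorname{Im}Z)+O\Big(\frac{c_0\nu}n\|Z\|\Big)+\zeta_k,\tag{22}
$$
where $\zeta=Z^+-\mathbb E_tZ^+$. Equation (4) and the bound $p\alpha^2/(m\omega^2)\le4\eta/n$ give the first of the following estimates. The second follows from $\mathbb E_tH^+=(1-p)H+p\|\theta^+\|^2$.
$$
\mathbb E_t\|\zeta\|^2\le\frac{C\eta}n(\|Z\|^2+H),\qquad\mathbb E_tH^+\le H+\frac{C\eta}n\|Z\|^2.\tag{23}
$$

*Step 4: Growth over one period.* Condition on a state with $W(Z)>H$, and count time from that state. By homogeneity we may assume $\|Z\|=1$, so that $H\le1$.

By (22) and (23), $\mathbb E(\|Z^t\|^2+H^t)$ grows by a factor of at most $1+C/n$ per step. It is therefore $O(1)$ for $t\le n$. Put $\hat Z_k^t=e^{-ik\omega t}Z_k^t$. Summing the drifts and the orthogonal noise terms in (22) gives
$$
\mathbb E\|\hat Z^t-Z\|^2\le C(\nu^2+\eta)\le Cc_0\nu,\qquad t\le n.\tag{24}
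$$
Now sum the expected increments of $\hat Z^t$ over one period, noting that $\hat Z^n=Z^n$. By (24), replacing $\hat Z^t$ by $Z$ inside $\nabla\chi$ costs $O(\nu\sqrt{c_0\nu})=O(c_0\nu)$. What remains is, up to $O(\nu/n)$, a Riemann sum for $\nu F(Z)$ with a Lipschitz integrand. Hence
$$
\mathbb EZ^n=Z+\nu F(Z)+O(c_0\nu),\qquad\mathbb EH^n\le H+Cc_0\nu.
$$
For small $c_0$, (18), (19), and (24) yield
$$
\mathbb E[W(Z^n)-H^n]\ge W(Z)-H+\nu/4\ge(1+\nu/4)\big(W(Z)-H\big).
$$
Let $J=\max\{W(Z)-H,0\}$. We have shown that
$$
\mathbb E_tJ^{t+n}\ge(1+\nu/4)J^t
$$
when $J^t>0$. This inequality is trivial when $J^t=0$.

*Step 5: The initial point.* Choose $x^0$ with $\theta(x^0)=-(1,\frac12)$. Since $y^0=a\nabla L_2(x^0)$, identity (21) gives
$$
\operatorname{Re}Z_k^0=\frac{2\tau-1}k\tan\frac{k\omega}2+O(\nu\omega\tau).
$$
Also, $1/(\omega\tau)\le\eta$. Thus $Z^0=\omega\tau\,[(1,1)+O(c_0)]$ and $H^0=O(c_0\omega^2\tau^2)$. Because $W(1,1)=1/2$, we have $J^0>0$ for small $c_0$.

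It follows that $\mathbb E\|Z^{ln}\|^2\ge(1+\nu/4)^lJ^0$ for every integer $l\ge0$. By the recursion for $\theta$, the norm $\|Z^t\|$ is at most a time-independent multiple of $\|x^t\|+\|x^{t+1}\|$. The problem is therefore divergent. ∎

### E. Proof of Lemma 5

Take $L_1=0$, $L_j=\ell_jx^2/2$ for $j\ge2$, and $x^0=1$. Write $n=m-1$, $\beta=1-p$, and $\alpha_j=a\ell_j/\rho$. Let $\alpha$, $\bar z$, and $v$ be the averages over workers of $\alpha_j$, $z_j$, and $\alpha_jz_j$. Then
$$
x^+=x-v,\qquad z_j^+=\beta z_j+px^++\zeta_j^+.
$$
The noises $\zeta_j^t$ are centered and mutually orthogonal. With $w^t=x^{t+1}-\bar z^t$, they satisfy
$$
\sum_j\mathbb E(\zeta_j^{t+1})^2=p\beta\sum_j\mathbb E(x^{t+1}-z_j^t)^2\ge p\beta n\,\mathbb E(w^t)^2.
$$
Let $k_j(t)$ be the value of $w^t$ in the noiseless system
$$
x^+=x-v,\qquad v^+=\beta v+p\alpha x^+,\qquad\bar z^+=\beta\bar z+px^+,
$$
started from $(x,v,\bar z)=(0,\alpha_j,1)$. By linearity, $\zeta_j^s$ contributes $k_j(t-s)\zeta_j^s/n$ to $w^t$. For $0<q<1$, orthogonality shows that $I(q)=\sum_tq^t\mathbb E(w^t)^2$ satisfies
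$$
I(q)\ge\alpha^2+q\,\frac{p\beta}n\Big(\min_j\sum_tq^tk_j(t)^2\Big)I(q).
$$
Suppose that $\alpha>0$ and
$$
\frac{p\beta}n\min_j\sum_tk_j(t)^2>1.\tag{25}
$$
Then $I(q)=\infty$ for some $q<1$. Since $\mathbb E(z_j^t)^2\le\max_{s\le t}\mathbb E(x^s)^2$, the problem is divergent. It remains to verify (25).

*(a)* Take every $\ell_j=L$, so that $\alpha\ge m/(2c\tau)$. The common response $k_t$ satisfies
$$
\bar z^{t+1}-\bar z^t=pk_t,\qquad\alpha\bar z^{t+1}=\beta k_t-k_{t+1}.
$$
If $\sum k_t^2=\infty$, then (25) holds. Otherwise $\bar z^t\to0$, and telescoping $\alpha(\bar z^t)^2$ gives
$$
-\alpha=p\sum_t\big(2\beta k_t^2-2k_tk_{t+1}-p\alpha k_t^2\big)\ge-p^2(2+\alpha)\sum_tk_t^2.
$$
The left side of (25) is thus at least
$$
\frac{\tau-1}{m-1}\cdot\frac\alpha{2+\alpha}\ge\min\Big\{\frac1{6c},\frac{\tau^{1/3}}3\Big\},
$$
which exceeds $1$ for small $c$ and large $\tau_0$.

*(b)* Since $n\ge2$, we can choose $\ell_j$ with sum zero and $L/4\le|\ell_j|\le L/2$. Then $\alpha=0$, $|\alpha_j|\ge\sqrt m/(8c\tau)$, and
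$$
k_j(t)=-\beta^t\big(1+(t+1)\alpha_j\big).
$$
For small $c$, we have $|k_j(t)|\ge\sqrt m/(128c)$ whenever $\tau/2\le t+1\le\tau$. There are at least $\tau/3$ such indices, so these terms alone give (25) when $c$ is small enough.

Finally, add a small positive constant to every $\ell_j$. The finitely many terms just used vary continuously, so (25) persists. Now $\alpha>0$, and $\Phi$ is strongly convex. ∎
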